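# Dynamic Assortment Selection and Pricing with Unknown, Correlated Censoring Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

In the censored multinomial logit (C-MNL) model of Kim and Oh (2025), a buyer discards every product priced above her threshold and makes a logit choice among the rest. When the thresholds carry noise of constant size, the existing regret bound is linear in the horizon $T$. We study thresholds with an unknown joint law, bounded marginal densities and arbitrary dependence. For every even assortment size $K$, we prove that the minimax regret exponent $\gamma_K$ satisfies
$$\frac34-\frac1{4K+4}\ \le\ \gamma_K\ <\ \frac34 .$$
The upper bound holds for all $K\ge2$, with adversarial features and unknown preference parameters. For independent thresholds, the minimax regret is $\tilde\Theta(T^{2/3})$. Correlation therefore makes learning polynomially harder, and its cost in the exponent converges to exactly $1/12$.

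## 1 Introduction

An online seller chooses which products to display and what to charge for them. Buyers often rule out products they find too expensive before comparing the others. The seller sees the purchase but not the screening. Kim and Oh (2025) formalized this as the C-MNL model and obtained $\tilde O(\sqrt T)$ regret when each threshold is an exact linear function of observed features.

Buyers with the same features do not have the same thresholds, however. A buyer's thresholds are also dependent across products, through her budget and her tastes. Kim and Oh allow threshold noise in $[-c,c]$ by lowering every price by $c$, which adds $cT$ to the regret. To remove this term, the seller must learn how buyers screen. For $K$ displayed products, the unknown is a $K$-dimensional distribution from which no sample is ever observed. Treating revenue as a generic Lipschitz function of $K$ prices gives the exponent $(K+1)/(K+2)$, even without features. Single-product pricing has exponent $2/3$. We show that neither exponent is correct in general.

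**Summary of Our Contributions.**

- For arbitrary dependence and every $K\ge2$, we give an algorithm with regret $\tilde O(T^{3/4-\delta_K})$, where $\delta_K>0$ (Theorem 1).
- For even $K$, we prove a lower bound of $\tilde\Omega(T^{3/4-1/(4K+4)})$, even with fixed products and known parameters (Theorem 3). Thus $3/4$ is the smallest exponent valid for all assortment sizes, and four products already force $\tilde\Omega(T^{7/10})$.
- For independent thresholds, we prove matching bounds of order $T^{2/3}$, up to logarithms (Theorems 2 and 4).
- Without a density bound, we show that two correlated products force linear regret (Proposition 5).

## 2 Related Work

**Pricing with Unknown Valuation Laws.** Kleinberg and Leighton (2003) established the $T^{2/3}$ rate for one product. Tullii et al. (2024) attained it with adversarial features and a Lipschitz noise distribution function. Xu and Wang (2026) removed the Lipschitz condition for stochastic features. In these works, a sale reveals exactly whether the price was below the threshold. We borrow two ideas from Tullii et al.: estimating linear parameters on demand, and sharing price offsets across contexts.

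**Assortment Selection and Pricing.** Erginbas et al. (2025) and Zhang et al. (2026) obtain $\sqrt T$ rates for uncensored, parametric MNL models. Choice from a random consideration set goes back to Manski (1977). To our knowledge, no sublinear regret bound was known for C-MNL with an unknown threshold law.

**Learning Multivariate Distributions from Posted Prices.** The closest technical work is by Castiglioni et al. (2026a). They learn a distribution function in any fixed dimension from $\tilde O(\epsilon^{-3})$ one-bit queries and deduce $\tilde O(T^{3/4})$ regret for fixed-price mechanisms. Castiglioni et al. (2026b) go below $3/4$ in dimension two. We use their observation that few boxes can carry substantial mass. Their learner observes whether all prices are accepted. Ours observes a logit choice with unknown, changing weights, and we go below $3/4$ in every dimension.

## 3 Problem Statement

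There are $N$ products and a size limit $2\le K\le N$. At time $t\in[T]$, the agent observes features $x_{i,t},w_{i,t}\in\mathbb R^d$, which may depend on the past. Unknown vectors $\theta_v,\theta_\alpha$ determine valuations $v_{i,t}=x_{i,t}^\top\theta_v\ge0$ and price sensitivities $\alpha_{i,t}=w_{i,t}^\top\theta_\alpha\ge0$. The agent offers a set $S_t$ with $|S_t|\le K$ at prices $p_{i,t}\ge0$.

**Definition 1 (C-MNL with random thresholds).** The buyer draws a fresh vector $\zeta_t\in\mathbb R^N$ from an unknown law $\mu$. Her thresholds are $V_{i,t}=v_{i,t}+\zeta_{i,t}$. She considers $\mathcal C_t=\{i\in S_t:p_{i,t}\le V_{i,t}\}$ and buys $i\in\mathcal C_t$ with probability
$$\frac{\exp(v_{i,t}-\alpha_{i,t}p_{i,t})}{1+\sum_{j\in\mathcal C_t}\exp(v_{j,t}-\alpha_{j,t}p_{j,t})}.$$
With the remaining probability she buys nothing. The agent observes only her choice.

**Assumption 1.** The vectors $\theta_v,\theta_\alpha,x_{i,t},w_{i,t}$ have Euclidean norm at most 1.

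**Assumption 2.** Each $\zeta_{i,t}$ has mean zero, lies in $[-1,1]$, and has density at most a known $L\ge1$. Thresholds are almost surely nonnegative.

This is the random-activation model of Kim and Oh (2025) with a fixed noise law. Their truncation of thresholds at zero is inactive here. The joint law $\mu$ may be singular. Since thresholds lie in $[0,2]$, we restrict prices to that interval.

Let $R_t(S,p)$ be the revenue averaged over both $\zeta_t$ and the choice. The regret of a policy $\pi$ is
$$R^\pi(T)=\sum_{t\le T}\mathbb E\Big[\sup_{|S|\le K,\;p}R_t(S,p)-R_t(S_t,p_t)\Big].$$
Let $\gamma_K$ be the infimum of all $\gamma$ such that the minimax regret is $O(T^\gamma)$ for every fixed $(N,d,L)$.

Below, $C$ and $c$ denote positive constants depending only on $K$ and $L$. The notation $\tilde O$ hides such a constant and a power of $\log T$ depending only on $K$.

## 4 Algorithms and Regret Analyses

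Both algorithms use an accuracy $\epsilon\le1/2$ that is a power of two. Each round begins with the following *parameter check*, constructed in Appendix A.5.

**Lemma 1.** There is a routine that, in each round, either uses the round for an experiment or returns estimates $\hat v_{i,t},\hat\alpha_{i,t}\in[0,1]$ for all $i$. It uses $O(L^2d^2\epsilon^{-2}\log^2T)$ rounds. With probability at least $1-1/T$, every returned estimate has error at most $\epsilon$.

### 4.1 Elimination-based Assortment-selection with Local Probing: `EA-LP`

**Removing the context.** For a set $S$ and a point $a=(u,p,\lambda)\in[-2,2]^{3|S|}$, put $\mathcal C(u)=\{i\in S:\zeta_i\ge u_i\}$ and $W(B)=\sum_{i\in B}e^{\lambda_i}$. Define the revenue and the no-purchase probability by
$$f_S(a)=\mathbb E\,\frac{\sum_{i\in\mathcal C(u)}p_ie^{\lambda_i}}{1+W(\mathcal C(u))},\qquad f^0_S(a)=\mathbb E\,\frac1{1+W(\mathcal C(u))}.$$
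These functions do not depend on time, and $R_t(S,p)=f_S(p-v_t,\,p,\,v_t-\alpha_tp)$, with products taken coordinatewise.

A *candidate* is a pair $(S,p)$ with $1\le|S|\le K$ and prices in $\epsilon\mathbb Z\cap[0,2]$. Its point $a_t(S,p)$ is $(p-\hat v_t,\,p,\,\hat v_t-\hat\alpha_tp)$, rounded down to the grid $\epsilon\mathbb Z$. Distances between points are in the maximum norm.

**Scales.** Let $n=3K$, $\ell=\log_2(2/\epsilon)$ and $\beta=(n+1)^{-n}$. For $0\le r\le n$, let $\Delta_r$ be the smallest power of two that is at least $\epsilon^{(n+1)^{-r}}$. Then
$$\epsilon=\Delta_0\le\dots\le\Delta_n\le\min\{1,2\epsilon^\beta\},\qquad \Delta_r\le2\Delta_{r+1}^{\,n+1}.\tag{1}$$

**Boxes.** Let $A$ be a subset of the $3|S|$ coordinates. A *box* of *order* $|A|$ is a product $Q=\prod_{j\in A}I_j$ of half-open dyadic intervals $I_j\subseteq[-2,2)$ with lengths in $[\epsilon,\Delta_n]$. Its *parent* is obtained by replacing its first side shorter than $\Delta_n$ with the dyadic interval of twice the length that contains it. A box with no such side is a *root*.

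The mixed difference $\partial_Qf(a)$ is the signed sum of $f$ over the $2^{|A|}$ corners of $Q$, with the other coordinates fixed at $a$. Each upper endpoint contributes a factor $-1$. In particular, $\partial_\emptyset f=f$.

Let $Q^u$ consist of the sides of $Q$ in $u$-coordinates, and let $r_u$ be their number. Let $\operatorname{vol}(Q)$ be the product of the lengths of the other sides. Define
$$m(Q)=\mathbb P(\zeta\in Q^u)\operatorname{vol}(Q),\qquad \tilde m_Q(a)=c_0^{-1}(-1)^{r_u}\operatorname{vol}(Q)\,\partial_{Q^u}f_S^0(a),$$
where $c_0=c_0(K)>0$ is specified in (9). The next two lemmas are proved in Appendix A.6.

**Lemma 2.** Let $Q$ be a box of order $r$ on coordinates $A$.

(a) For all $a$, we have $|\partial_Qf_S(a)|\le Cm(Q)$ and $m(Q)\le\tilde m_Q(a)\le m(Q)/c_0$.

(b) Let $a,a'$ be grid points whose coordinates outside $A$ lie in one dyadic cube of side $\Delta_{r+1}$. Then $\partial_Qf_S(a)-\partial_Qf_S(a')$ is a sum of at most $2n\ell$ terms $\pm\partial_{Q\times I}f_S(a'')$ of order $r+1$. The grid point $a''$ and the endpoints of $I$ are within $\Delta_{r+1}$ of $a$. The list of terms depends only on $Q,a,a'$, and is empty if $A$ contains every coordinate.

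**Lemma 3.** Let $(S,p)$ be a candidate, let $a'\in[-2,2]^{3|S|}$, and put $\Delta=\max\{\epsilon,\|a'-a_t(S,p)\|_\infty\}$. There is a randomized one-round experiment producing a statistic $Z$ with $|Z|\le C$. If the current parameter estimates are $\epsilon$-accurate, its expected revenue is at least $R_t(S,p)-C\Delta$, and $|\mathbb EZ-f_S(a')|\le C\epsilon$. The same holds with $f_S^0$ in place of $f_S$.

To *probe* $\partial_Qf_S(a)$ or $\tilde m_Q(a)$, choose one corner uniformly and apply Lemma 3 from the candidate being evaluated. Multiply the statistic by that corner's coefficient and by the number of corners. The result is bounded by $C$ and has bias at most $C\epsilon$.

**Recursive estimation.** At accuracy level $\eta\ge\epsilon$, probes are stored in tables that persist over time. A table is *full* when it has $\lceil\eta^{-2}\log T\rceil$ records. The constant $C_1$ and the factor $\Gamma=O(\ell^n)$ are fixed in Appendix A.1.

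> **Procedure** $\mathrm{Est}_{\eta,S}(Q,a)$, for $Q$ of order $r$ on coordinates $A$
>
> 1. Visit the ancestors $Q'$ of $Q$, from the root down to $Q$ itself. If the *mass table* $(\eta,S,Q')$ is not full, add a probe of $\tilde m_{Q'}(a)$ and end the round. If its average is at most $2C_1\eta$, return 0. Otherwise call $Q'$ *heavy* and continue.
> 2. Let $E$ be the dyadic cube of side $\Delta_{r+1}$ containing the coordinates of $a$ outside $A$. If there are no such coordinates, there is one trivial cube. If the *value table* $(\eta,S,Q,E)$ is not full, obtain a probe $Z$ of $\partial_Qf_S(a)$, store $(a,Z)$, and end the round.
> 3. For each stored record $(a',Z)$, expand $\partial_Qf_S(a)-\partial_Qf_S(a')$ by Lemma 2(b). Replace each term by its recursive estimate and add $Z$. Return the average over the records.

> **Algorithm 1 (`EA-LP`).** In each round:
>
> 1. Run the parameter check. End the round if it experiments.
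> 2. Let $\mathcal A$ be the set of all candidates.
> 3. For $\eta=1/2,1/4,\dots,\epsilon$, compute $\mathrm{Est}_{\eta,S}(\emptyset,a_t(S,p))$ for each $(S,p)\in\mathcal A$. Remove the candidates whose estimate is more than $2\Gamma\eta$ below the largest.
> 4. If no probe has ended the round, offer any remaining candidate.

### 4.2 Regret Analysis of Algorithm 1 (`EA-LP`)

**Theorem 1.** Let $\delta_K=\frac1{16}(3K+1)^{-3K}$. Under Assumptions 1 and 2, Algorithm 1 with a suitable $\epsilon$ satisfies
$$R^\pi(T)=\tilde O\Big(N^{K(1/4+\delta_K)}\,T^{3/4-\delta_K}+(dT)^{2/3}\Big).$$
If $\mu$ is known to be exchangeable, the factor involving $N$ can be removed.

*Proof sketch.* Appendix A.1 contains the proof. For each assortment, only $\tilde O(1/\epsilon)$ boxes are heavy. A value probe of order $r$ stays within $O(\Delta_r)$ of a nearly optimal candidate. A box of that order needs $O(\Delta_{r+1}^{-n})$ value tables. By (1), the low cost of a probe outweighs the number of tables. Exploration therefore costs $\tilde O(\epsilon^{\beta-3})$ per assortment, compared with $\tilde O(\epsilon^{-3})$ for exploration at constant cost. ∎

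For fixed $K$, the running time is polynomial in $N,d,T$. The algorithm is designed to establish the exponent, and its constants grow quickly with $K$.

### 4.3 UCB-based Assortment-selection with Debiased Feedback: `UCBA-DF`

Now suppose the coordinates of $\zeta_t$ are independent. An *arm* is a pair $(i,u)$ with $u\in\epsilon\mathbb Z\cap[-1,2]$. Its mean is $g_{i,u}=\mathbb P(\zeta_i\ge u)$. Playing it means offering $i$ at price $\hat v_{i,t}+u$, clipped to $[0,2]$.

Fix an assortment $S$ with one arm per product, and put $\hat\omega_i=\exp(\hat v_{i,t}-\hat\alpha_{i,t}p_i)$. Let $\Pi(g)\in\mathbb R^S$ be the vector of purchase probabilities under these weights when products are considered independently with probabilities $g_i$. Let $J(g)$ be its Jacobian.

> **Algorithm 2 (`UCBA-DF`).** In each round:
>
> 1. Run the parameter check. End the round if it experiments.
> 2. If an arm $(i,u)$ has fewer than $1/\epsilon$ pilot records, play it alone, record $(1+1/\hat\omega_i)\mathbf 1(\text{sale})$, and end the round. Let $\bar g$ denote the pilot averages, clipped to $[0,1]$.
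> 3. Let $n_{i,u}$ count an arm's records from step 4, and let $\hat g_{i,u}$ be their average clipped to $[0,1]$, initially zero. Put $b_{i,u}=\Gamma'(\epsilon+(1+n_{i,u})^{-1/2})$. Play the assortment and arms maximizing
> $$\sum_{i\in S}\big(p_i\Pi_i(\hat g)+2b_{i,u_i}\big).$$
> 4. Observe the purchase vector $y\in\{0,1\}^S$. For each played arm, record its coordinate of
> $$Z=\bar g+J(\bar g)^{-1}\big(y-\Pi(\bar g)\big).$$

Step 4 is a one-step estimator (van der Vaart, 1998, Section 5.7). The factor $\Gamma'$ is fixed in Appendix A.2.

### 4.4 Regret Analysis of Algorithm 2 (`UCBA-DF`)

**Theorem 2.** Under Assumptions 1 and 2 with independent noise coordinates, Algorithm 2 with a suitable $\epsilon$ satisfies
$$R^\pi(T)\le\operatorname{poly}(K,L,\log T)\,(N+d^2)^{1/3}\,T^{2/3}.$$

*Proof sketch.* Appendix A.2 contains the proof. Substitution makes $J$ diagonally dominant. The pilot error is $\tilde O(\sqrt\epsilon)$, so $Z$ has bias $\tilde O(\epsilon)$. Each round thus yields a nearly unbiased observation of the consideration probability of every offered product. ∎

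## 5 Regret Lower Bounds

**Theorem 3.** Let $K$ be even, $N=K$, $d=1$ and $L=10^6K$. For all sufficiently large $T$ and every policy, there is an instance satisfying Assumptions 1 and 2 on which
$$R^\pi(T)\ge c\,\frac{T^{3/4-1/(4K+4)}}{\log^KT}.$$
The features are constant, and the policy may know $\theta_v$ and $\theta_\alpha$.

*Proof sketch.* Appendix A.3 contains the proof. We construct $q^{K/2}$ price vectors with equal, optimal revenue. We then place $M$ small buyer segments at random among them. One segment may carry a perturbation that raises revenue by order $1/M$.

A logit choice normally reveals where such a segment lies. We prevent this at optimal prices by weighting each consideration pattern in proportion to its logit denominator. The agent must then test the optimal prices one at a time, or locate the segments through suboptimal prices at a cost of $\tilde\Omega(M^3/q)$. ∎

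**Theorem 4.** For every $N\ge K\ge2$, with $d=1$, $L=100$ and independent noise coordinates, the minimax regret is $\Omega(T^{2/3})$.

Theorems 1 and 3 give, for every even $K$,
$$\frac34-\frac1{4K+4}\le\gamma_K\le\frac34-\delta_K.$$
Under independence, Theorems 2 and 4 give the exponent $2/3$ for every $K\ge2$.

## 6 Thresholds without a Density

One product can be priced with sublinear regret even when its valuation law has atoms. This fails for two correlated products. The argument adapts the hidden-price construction for bilateral trade of Cesa-Bianchi et al. (2021).

**Proposition 5.** If the density condition is removed from Assumption 2, every policy has worst-case regret at least $T/64$ for $N=K=d=2$.

*Proof.* Split $(1/8,1/4]$ into $2\cdot3^T$ windows. For a window $(a',a]$, let $V$ be $(a,0)$ or $(a',1)$ with equal probability. Take $x_{i,t}=e_i$, $\theta_v=\mathbb EV$ and $\theta_\alpha=0$.

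At prices $(a,1)$, the first type pays at least $1/16$ in expectation and the second pays more than $1/2$. No offer earns more from either type. If product 1 is absent or $p_1>a$, the first type pays nothing. If $p_1\le a'$, the second type buys product 1 with probability at least $1/4$, at a price of at most $1/4$. Conditional on not doing so, she pays no more than before in expectation. Hence missing the window costs at least $1/32$ per round.

Given its random seed, a policy can use fewer than $3^T$ prices for product 1 over all possible histories. Some window is therefore never used, with probability at least $1/2$. ∎

## 7 Conclusion

Unknown, arbitrarily dependent thresholds can be learned from purchases alone with a regret exponent below $3/4$, and no smaller constant works for all assortment sizes. Independence lowers the exponent to $2/3$. We have not determined $\gamma_K$ for any individual $K$. Our bounds also worsen with $L$, so the bound of Kim and Oh remains preferable when the noise is very small.

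## A Appendix

We repeatedly use the following stability bound. Changing $(u,\lambda)$ to $(u',\lambda')$ changes the law of the buyer's choice in total variation by at most
$$L\|u-u'\|_1+2\|\lambda-\lambda'\|_\infty.\tag{2}$$
Indeed, the consideration sets differ with probability at most $L\|u-u'\|_1$. When they agree, each choice probability is multiplied by at least $\exp(-2\|\lambda-\lambda'\|_\infty)$. In particular, $f_S$ and $f_S^0$ are $C$-Lipschitz.

### A.1 Proof of Theorem 1

Let $\epsilon$ be the largest power of two not exceeding
$$\max\{(N^K/T)^{1/(4-\beta)},\ (d^2/T)^{1/3}\}.$$
If this maximum exceeds $1/2$, the theorem is trivial. Otherwise $\ell=O(\log T)$.

**Concentration.** The table and the target of a probe are determined before the probe's randomization and the buyer's arrival. Each record is bounded by $C$, and at most $T$ tables are used. Index the tables by order of first use and apply Azuma's inequality to each.

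Together with Lemmas 1 and 3, this gives a constant $C_1$ such that, with probability at least $1-3/T$:

- all returned parameter estimates are $\epsilon$-accurate;
- every full table at level $\eta$ has average within $C_1\eta$ of the average of its targets.

Call a round *clean* if these statements hold for everything available before its offer is made. The other rounds contribute $O(1)$ expected regret, so we consider only clean rounds.

**Accuracy.** Suppose step 1 of $\mathrm{Est}$ returns zero at an ancestor $Q'$. Lemma 2(a) gives $m(Q)\le m(Q')\le3C_1\eta$, and hence $|\partial_Qf_S(a)|\le C\eta$.

In step 3, if every record equalled its target and every recursive estimate were exact, the output would be exactly $\partial_Qf_S(a)$. The largest error $e_r$ of a completed call of order $r$ therefore satisfies
$$e_r\le C\eta+2n\ell\,e_{r+1},\qquad e_{3|S|+1}=0.$$
Thus $e_0\le\Gamma\eta$ for a known $\Gamma=C\ell^n\ge1$.

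As in nested elimination (Auer, 2002), a candidate maximizing $f_S(a_t(S,p))$ is never removed. Every survivor of level $\eta$ is within $4\Gamma\eta$ of this maximum. By (2), parameter errors and rounding cost at most $C\epsilon$. So every candidate evaluated at level $\eta$ has regret $\tilde O(\eta)$, and step 4 of Algorithm 1 incurs regret $\tilde O(\epsilon)$.

**Cost of a table.** By induction and Lemma 2(b), in a call of order $r$, the point $a$ and the endpoints of $Q$ lie within $r\Delta_r$ of the current candidate's point. The endpoints of ancestors of $Q$ lie within $(n+1)\Delta_n$ of it.

By Lemma 3, a value probe of order $r$ has conditional expected regret $\tilde O(\eta+\Delta_r)$. Filling its table costs
$$\tilde O\big(\eta^{-2}(\eta+\Delta_r)\big)=\tilde O(\Delta_r\epsilon^{-2}).$$
Likewise, filling a mass table costs $\tilde O(\Delta_n\epsilon^{-2})$.

**Number of tables.** Fix $\eta$ and $S$. Boxes with the same coordinates and side lengths are disjoint, so their masses $m(Q)$ sum to at most $4^n$. There are at most $(\ell+1)^n$ such families. A heavy box has $m(Q)\ge c_0C_1\eta$ by Lemma 2(a). Hence there are $\tilde O(1/\epsilon)$ heavy boxes.

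Mass tables are used only for roots and for children of heavy boxes. A box has at most $2n$ children. By (1), there are $O(\Delta_n^{-n})=O(1/\epsilon)$ roots. Mass tables therefore cost $\tilde O(\Delta_n\epsilon^{-3})$ in total.

Value tables are used only for heavy boxes. A box of order $r<n$ has $O(\Delta_{r+1}^{-n})$ of them. By (1), these tables cost
$$\tilde O\big(\epsilon^{-1}\Delta_{r+1}^{-n}\cdot\Delta_r\epsilon^{-2}\big)=\tilde O(\Delta_{r+1}\epsilon^{-3}).$$
A box of order $n$ has one value table, so that order costs $\tilde O(\Delta_n\epsilon^{-3})$.

Summing over orders, levels and assortments, and adding the parameter experiments, gives
$$R^\pi(T)=\tilde O\big(\epsilon T+N^K\epsilon^{\beta-3}+d^2\epsilon^{-2}\big)=\tilde O(\epsilon T).$$
Since $1/(4-\beta)\ge1/4+\beta/16$ and $N^K\le T$, the bound follows.

If $\mu$ is exchangeable, $f_S$ and $f_S^0$ depend only on $|S|$. Indexing the tables by $|S|$ replaces $N^K$ by a constant. ∎

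### A.2 Proof of Theorem 2

In this proof, $\tilde O$ hides only $\operatorname{poly}(K,L,\log T)$. Take $\epsilon$ within a factor of two of $((N+d^2)/T)^{1/3}$. We may assume this quantity is at most $1/2$.

**The Jacobian.** Adding a product to a consideration set lowers every other purchase probability. Hence $J_{ji}\le0$ for $j\ne i$. The sum of column $i$ is the resulting decrease in the no-purchase probability. Let $W'$ be the total weight of the other considered products. Since $\hat\omega_j\in[e^{-2},e]$,
$$\sum_jJ_{ji}=\mathbb E\frac{\hat\omega_i}{(1+W')(1+W'+\hat\omega_i)}\ge\kappa_0:=\frac{e^{-2}}{(1+eK)^2}.$$
Consequently,
$$\|Jx\|_1\ge\sum_j\Big(J_{jj}|x_j|-\sum_{i\ne j}|J_{ji}||x_i|\Big)\ge\kappa_0\|x\|_1.$$
So $J$ is invertible and $\|Z\|_\infty\le1+2/\kappa_0$.

**The bias.** Thresholds lie in $(0,2)$ almost surely, so clipping prices does not change consideration sets. When the parameter estimates are accurate, (2) gives $\|\mathbb Ey-\Pi(g)\|_1=\tilde O(\epsilon)$, where expectations are conditional on the past.

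In particular, pilot records are bounded by $1+e^2$ and have bias $\tilde O(\epsilon)$. Azuma's inequality gives $\|\bar g-g\|_\infty=\tilde O(\sqrt\epsilon)$ with probability $1-O(1/T)$.

The map $\Pi$ is multilinear, and $\|\partial_i\partial_j\Pi\|_1\le4$. Taylor's formula, restricted to the played arms, gives
$$\|\mathbb EZ-g\|_1\le\kappa_0^{-1}\big(\|\mathbb Ey-\Pi(g)\|_1+2\|g-\bar g\|_1^2\big)=\tilde O(\epsilon).$$
Apply Azuma's inequality again, over all arms and counts. For a suitable $\Gamma'=\tilde O(1)$, we have $|\hat g_{i,u}-g_{i,u}|\le b_{i,u}$ at all times, with probability $1-O(1/T)$.

**The regret.** Each partial derivative of $\sum_ip_i\Pi_i(g)$ is a difference of two revenues in $[0,2]$. The index in step 3 is therefore optimistic up to $\tilde O(\epsilon)$. Every price in $[0,2]$ is within $\epsilon$ of an arm's price. Hence the regret of step 3 is at most $\tilde O(\epsilon)+4\sum_{i\in S_t}b_{i,u_i}$.

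There are $O(N/\epsilon)$ arms and at most $KT$ records. By Cauchy–Schwarz, the terms $(1+n_{i,u})^{-1/2}$ sum to $O(\sqrt{NKT/\epsilon})$. Including the pilot and parameter rounds,
$$R^\pi(T)=\tilde O\big(\epsilon T+\sqrt{NT/\epsilon}+(N+d^2)\epsilon^{-2}\big)=\tilde O(\epsilon T).\qquad∎$$

### A.3 Proof of Theorem 3

Write $K=2k$, and pair product $l\in[k]$ with product $l+k$. Set $x_{i,t}=1$, $\theta_\alpha=0$ and $\theta_v=v\in[0,1]$, with $v$ fixed below. Every product has weight $\omega=e^v$. When $j$ products are considered, each is bought with probability $\chi_j=\omega/(1+j\omega)$. Note that $1/2\le\chi_1\le3/4$ and $\chi_1-\chi_2\ge1/6$.

All thresholds will be below $3/4$. An action is thus a vector $p\in[0,3/4]^K$, where price $3/4$ represents an absent product.

#### Step 1: The instances

Let $q\ge2$ be a power of two. Split $[1/4,1/2]$ into $q$ equal cells with midpoints $\bar p_1<\dots<\bar p_q$. Let $e(x)$ be the distance from $x$ to the nearest midpoint. For $z\in[q]^k$, define $p(z)$ by
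$$p_l(z)=\bar p_{z_l},\qquad p_{l+k}(z)=\bar p_{q+1-z_l}=3/4-\bar p_{z_l}.$$
Put $\operatorname{dist}(p)=\min_z\|p-p(z)\|_1$.

Set $s_1=1/(2K)$, $s_2=s_1/1000$, $s_3=s_2/100$ and $\tau=s_2/160$. On $[1/4,1/2]$, define
$$\phi(x)=x(2-4x),\qquad\psi(x)=(s_2\chi_1+s_3\chi_k)\phi(x)+\frac{s_2}6\Big(x-\frac38\Big),$$
$$r(x)=\frac18-\frac{e(x)}{10}-\frac{\psi(x)}{s_1\chi_1},\qquad G(x)=\frac{r(x)}x.$$
The function $r$ is a perturbed equal-revenue curve, as in Kleinberg and Leighton (2003). We have $|\psi|\le s_2$ and $|\psi'|\le2s_2$. Hence $0.11\le r\le0.13$ and $|r'|\le0.104$ almost everywhere. It follows that $G$ is decreasing and 3-Lipschitz, with values in $[0.22,0.52]$.

Extend $G$ as a constant on $[\tau,1/4]$ and linearly down to zero on $[1/2,3/4]$. Extend $r$ by $r(x)=xG(x)$. Its slope is at least $0.44$ on the first interval and at most $-0.22$ on the second. Therefore,
$$\text{moving }x\in[\tau,3/4]\text{ to its nearest midpoint raises }r\text{ by at least }0.096\,e(x).\tag{3}$$

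Call a law $\nu$ on $[q]^k$ *balanced* if its one-dimensional marginals are uniform. For balanced $\nu$, instance $\mathcal I_\nu$ is the following mixture. Every unspecified threshold is uniform on $[0,\tau]$.

1. For each product $i$, a share $s_1$ of buyers has $\mathbb P(V_i\ge x)=G(x)$ for $x\in[\tau,3/4]$. The remaining mass of $V_i$ is uniform on $[0,\tau]$.
2. For each pair $l$, a share $s_2$ has $V_l$ uniform on $[1/4,1/2]$ and $V_{l+k}=3/4-V_l$.
3. A share $s_3$ draws a type $z\sim\nu$ and, independently, bits $b\in\{0,1\}^K$ with probability
$$2^{-K}\,\frac{1+\omega|b|}{1+k\omega},\qquad |b|=\sum_ib_i.\tag{4}$$
Given $(z,b)$, the thresholds are independent. Threshold $V_i$ is uniform on the upper half of the cell around $p_i(z)$ if $b_i=1$, and on its lower half otherwise.
4. For the remaining buyers, all thresholds are unspecified.

All products have the same marginal threshold law, which does not depend on $\nu$. Within groups 2 and 3, marginal densities above $\tau$ are at most 4 and 6, respectively. The overall marginal density is at most $1/\tau+1\le10^6K$.

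The common mean is a continuous function of $v\in[0,1]$ with values in $[0,3/4]$. Choose $v$ to be a fixed point of this function. Then $\zeta_i=V_i-v$ satisfies Assumption 2. All constants below are uniform in $v$ and $q$.

#### Step 2: The prices $p(y)$ reveal nothing about $\nu$

Offer $p(y)$ to a group 3 buyer of type $z$. If $z_l>y_l$, she considers product $l$ but not $l+k$. If $z_l<y_l$, the reverse holds. If $z_l=y_l$, she considers each of the two exactly when its bit is 1.

Suppose $z_l=y_l$ for exactly $j$ pairs, and let $I$ be the $2j$ products in those pairs. Then $|\mathcal C|=k-j+|b_I|$. Summing (4) over the other bits shows that $b_I$ has probability
$$2^{-2j}\,\frac{1+\omega|\mathcal C|}{1+k\omega}.$$
The numerator cancels the logit denominator. She therefore buys product $l$ with probability
$$\chi_k\Big(\mathbf 1(z_l>y_l)+\tfrac12\mathbf 1(z_l=y_l)\Big),\tag{5}$$
and symmetrically for $l+k$. Each of these probabilities depends on only one coordinate of $z$. So all balanced laws give the same choice distribution at $p(y)$. Averaging (5), the revenue per group 3 buyer is $\chi_k\sum_i\phi(p_i(y))$.

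#### Step 3: The prices $p(y)$ are optimal

**Lemma 4.** Let $R^0=Ks_1\chi_1/8$. In every $\mathcal I_\nu$, each $p(y)$ has revenue $R^0$, and every action satisfies $R(p)\le R^0-c\operatorname{dist}(p)$.

*Proof.* First suppose all prices are at least $\tau$. Then
$$R(p)=s_1\chi_1\sum_ir(p_i)+s_2R_2(p)+s_3R_3(p),$$
where $R_2$ sums the revenues of the $k$ pair populations and $R_3$ is the revenue of group 3. By their density bounds, $R_2$ is 5-Lipschitz and $R_3$ is 7-Lipschitz in each coordinate. By (3), moving all prices to their nearest midpoints raises $R$ by at least $0.04s_1\sum_ie(p_i)$.

Now let all prices be midpoints. Put $\sigma_l=p_l+p_{l+k}-3/4$ and $\sigma_l^-=\max\{-\sigma_l,0\}$. A group 2 buyer for pair $l$ considers both products with probability $4\sigma_l^-$. Hence
$$R_2(p)=\chi_1\sum_i\phi(p_i)-4(\chi_1-\chi_2)\sum_l(p_l+p_{l+k})\sigma_l^-\le\chi_1\sum_i\phi(p_i)-\frac13\sum_l\sigma_l^-.$$
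The function $R_3-\chi_k\sum_i\phi(p_i)$ is 9-Lipschitz in each coordinate on $[1/4,1/2]^K$. By Step 2 it vanishes at every $p(y)$, so at $p$ it is at most $9\sum_l|\sigma_l|$. Substituting the definition of $r$ gives
$$R(p)\le R^0-s_2\sum_l\Big(\frac{\sigma_l}6+\frac{\sigma_l^-}3\Big)+9s_3\sum_l|\sigma_l|\le R^0-\frac{s_2}{20}\sum_l|\sigma_l|,$$
with equality when all $\sigma_l=0$. Combining this with the rounding step proves $R(p)\le R^0-(s_2/20)\operatorname{dist}(p)$ whenever all prices are at least $\tau$.

Finally, suppose some prices are below $\tau$. Withdrawing those products loses at most $\tau$ and produces an action at distance at least $1/4$. Hence $R(p)\le R^0-s_2/160$. Since $\operatorname{dist}(p)\le K$, the lemma follows. ∎

#### Step 4: Information costs regret

Let $\|\nu-\nu'\|_\square$ be the maximum of $|\nu(B)-\nu'(B)|$ over products of intervals $B\subseteq[q]^k$. Write $P_\nu(\cdot\mid p)$ for the choice distribution in $\mathcal I_\nu$.

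**Lemma 5.** For balanced $\nu,\nu'$ and every action $p$,
$$\mathrm{KL}\big(P_\nu(\cdot\mid p)\,\|\,P_{\nu'}(\cdot\mid p)\big)\le Cq\operatorname{dist}(p)\,\|\nu-\nu'\|_\square^2.$$
Moreover, the balanced laws have an $\eta$-net in $\|\cdot\|_\square$, consisting of balanced laws, whose log-cardinality is at most $C\log^{K+1}(2q)/\eta$.

*Proof.* Fix an outcome, and let $h_p(z)$ be its probability for a group 3 buyer of type $z$. Let $p(y)$ be nearest to $p$. Given the type, each threshold has density at most $6q$. Thus
$$|h_p-h_{p(y)}|\le\min\{1,6q\operatorname{dist}(p)\}.$$
This difference depends on $z_l$ only through its position relative to at most three cells. It is therefore constant on each part of a partition of $[q]^k$ into at most $7^k$ products of intervals. By Step 2, $\nu$ and $\nu'$ give $h_{p(y)}$ the same mean. So the outcome's probabilities in the two instances differ by at most
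$$7^k\|\nu-\nu'\|_\square\min\{1,6q\operatorname{dist}(p)\}.$$
Group 3 never buys a product priced above $1/2$. Every other product is bought with probability at least $s_1G(1/2)\chi_K$, because of group 1. The no-purchase probability is at least $1/(1+K\omega)$. Bounding KL by the chi-square divergence proves the first claim.

For the second, let $\ell_q=\log_2(2q)$ and $\eta'=\eta/(2\ell_q)^k$. Record $\lfloor\nu(B)/\eta'\rfloor$ for each of the at most $(2q)^k$ products $B$ of dyadic intervals. These nonnegative integers sum to at most $\ell_q^k/\eta'$. The number of possible records is therefore at most $((2q)^k+1)^{\ell_q^k/\eta'}$.

Every product of intervals is a disjoint union of at most $(2\ell_q)^k$ dyadic products. So laws with the same record are within $\eta$. Choose one balanced law for each record that occurs. ∎

#### Step 5: Hiding one segment among many

Choose the power of two $q\in[T^{1/(K+1)},2T^{1/(K+1)})$, and set
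$$M=\big\lceil(qT)^{1/4}\log^KT\big\rceil.$$
We show that the worst-case regret is at least $cT/M$, which proves the theorem. We may assume that the policy has regret at most $T/M$ on every $\mathcal I_\nu$.

Draw $Z=(z^1,\dots,z^M)$ independently and uniformly from $[q]^k$. Let $\hat\nu$ be its empirical law, with marginals $\hat\nu_l$. Call $Z$ *regular* if every entry of every $\hat\nu_l$ is at most $2/q$. Since $M/q\ge\frac12\log^2T$, Chernoff's inequality bounds the failure probability by $kq\,e^{-M/(3q)}=o(1)$.

For regular $Z$, define
$$\nu_Z=\frac12\hat\nu+\frac12\bigotimes_{l\le k}\Big(\frac2q-\hat\nu_l\Big).$$
This law is balanced and gives each $z^j$ mass at least $1/(2M)$. For irregular $Z$, let $\nu_Z$ be uniform.

Run the policy on $\mathcal I_{\nu_Z}$, and let $\mathcal H$ be the history. We bound the mutual information by the method of Yang and Barron (1999). It is at most the expected KL divergence from the history law given $Z$ to any fixed law. Take the fixed law to be the uniform mixture of the history laws over an $\eta$-net. The chain rule and Lemmas 4 and 5 give
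$$I(Z;\mathcal H)\le\frac{C\log^{K+1}T}{\eta}+Cq\eta^2\,\frac TM.$$
Choose $\eta$ so that the first term equals $M/2$. Since $M^4\ge qT\log^{4K}T$, the second term is $O(M\log^{2-2K}T)=o(M)$. The $z^j$ are independent, and $\nu_Z$ is symmetric in them. For large $T$, therefore,
$$I(z^1;\mathcal H)\le I(Z;\mathcal H)/M\le1.$$

Let $T_z$ count the rounds in which every price $p_i$ lies in the interior of the cell around $p_i(z)$. Put $T_0=e^{20}T/q^k$. At most an $e^{-20}$ fraction of all $z$ can have $T_z>T_0$. Compare the joint law of $(z^1,\mathcal H)$ with the product of its marginals. Data processing gives
$$20\,\mathbb P(T_{z^1}>T_0)-\log2\le I(z^1;\mathcal H)\le1.$$
Hence $\mathbb P(T_{z^1}>T_0)<0.1$. We can thus fix a regular $Z$ for which
$$\mathbb P_{\nu_Z}(T_{z^1}\le T_0)\ge0.8.\tag{6}$$

#### Step 6: Planting the better price

Form $\mathcal I^*$ from $\mathcal I_{\nu_Z}$ by changing the joint law of type and bits within group 3. For each $b$, subtract
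$$\frac1{2M}\cdot\frac{2^{-K}(-1)^{|b|}}{1+k\omega}$$
from the probability of $(z^1,b)$. By (4), the probabilities remain nonnegative.

The change sums to zero over any single bit. It therefore preserves total mass and all threshold marginals, so Assumption 2 still holds. It also leaves the choice distribution unchanged except in rounds counted by $T_{z^1}$. In those rounds the probabilities change by $O(1/M)$. The KL divergence is then at most $C/M^2$, by the probability lower bounds in the proof of Lemma 5.

At $p(z^1)$, a buyer of type $z^1$ considers exactly the products with bit 1. The average price is $3/8$. By symmetry and identity (9), revenue at $p(z^1)$ increases by
$$\frac38\cdot\frac{2^{-K}}{2M(1+k\omega)}\sum_b\frac{(-1)^{|b|}}{1+\omega|b|}\ \ge\ \frac cM.$$
By Lemma 4, every round not counted by $T_{z^1}$ has regret at least $c/M$ in $\mathcal I^*$.

Stop the interaction as soon as the policy selects an action that makes this count exceed $T_0$, before its outcome is seen. The stopped history determines the event in (6). The KL divergence between its laws in the two instances is at most
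$$\frac{CT_0}{M^2}\le\frac{C}{\log^{2K}T}\sqrt{\frac{T}{q^{K+1}}}=o(1).$$
By Pinsker's inequality, $T_{z^1}\le T_0\le T/2$ holds in $\mathcal I^*$ with probability at least $0.7$, for large $T$. The regret in $\mathcal I^*$ is therefore at least $cT/M$. ∎

### A.4 Proof of Theorem 4

We embed the construction of Kleinberg and Leighton (2003). Take $\theta_v=1$, $\theta_\alpha=0$ and $x_{i,t}=\mathbb EV_i$. For $i\ge2$, let $V_i$ be uniform on $[0,1/100]$. Let $G(x)=\mathbb P(V_1\ge x)$ equal $1$ on $[0,1/4]$, $1/(4x)$ on $[1/4,1/2]$, and $(3-4x)/2$ on $[1/2,3/4]$.

Put $\omega=e^{\mathbb EV_1}$ and $R^0=\omega/(4+4\omega)$. Conditional on no product $i\ge2$ being considered, revenue is at most $R^0$. Conditional on the opposite event, it is at most $1/100+\omega/(8+4\omega)<R^0$. So no action earns more than $R^0$.

Split $[3/8,1/2]$ into $q$ equal cells. Instance $j$ adds to $G$ a $\frac12$-Lipschitz function supported on cell $j$, with integral zero and maximum $1/(64q)$. This preserves monotonicity, the mean and the density bound. The optimum becomes at least $R^0+c/q$.

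Choice probabilities change only when product 1 is priced in cell $j$. The KL divergence is then at most $C/q^2$, by data processing from the indicator that product 1 is considered. In the base instance, some cell $j$ is used at most $T/q$ times in expectation. By Pinsker's inequality, its expected use in instance $j$ is at most
$$T/q+T\sqrt{CT/q^3}\le T/2$$
for $q=\lceil C'T^{1/3}\rceil$ with $C'$ large. The regret in instance $j$ is $\Omega(T/q)$. ∎

### A.5 Proof of Lemma 1

Let $p_0=1/(2L)$, $\theta^*=[\theta_v;\theta_\alpha]$ and $z_{i,t}(p)=[x_{i,t};-pw_{i,t}]$. Let $\Theta$ be the product of two unit balls. The routine maintains $\theta\in\Theta$ and a matrix $H$, initially $0$ and $I_{2d}$. With $\varrho$ defined below, it tests whether
$$\varrho\,\|z_{i,t}(p)\|_{H^{-1}}\le p_0\epsilon/2\quad\text{for all }i\text{ and }p\in\{0,p_0\}.\tag{7}$$
If so, it returns the estimates given by $\theta$, clipped to $[0,1]$.

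**The experiment.** Otherwise, take a violating product $i$ and any $j\ne i$. Choose uniformly among four offers:

1. product $i$ alone at price 0;
2. product $j$ alone at price 0;
3. product $i$ alone at price $p_0$;
4. product $i$ at price $p_0$, together with $j$ at price 0.

Let $Y_r=4$ if offer $r$ is chosen and its first-listed product is bought, and let $Y_r=0$ otherwise. Put
$$X=[z_{i,t}(0),z_{j,t}(0),z_{i,t}(p_0)],\qquad b=X^\top\theta^*,\qquad\hat b=X^\top\theta,\qquad\delta=\hat b-b.$$
Assumption 2 gives $g:=\mathbb P(V_{i,t}\ge p_0)\ge1/2$. With $\sigma$ the logistic function,
$$\mathbb EY_1=\sigma(b_1),\quad\mathbb EY_2=\sigma(b_2),\quad\mathbb EY_3=\frac{ge^{b_3}}{1+e^{b_3}},\quad\mathbb EY_4=\frac{ge^{b_3}}{1+e^{b_2}+e^{b_3}}.$$
The statistic $U=(1+e^{\hat b_3})Y_3-(1+e^{\hat b_2}+e^{\hat b_3})Y_4$ therefore satisfies
$$\mathbb EU=(e^{\hat b_3}-e^{b_3})(\mathbb EY_3-\mathbb EY_4)-(e^{\hat b_2}-e^{b_2})\mathbb EY_4.$$
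All entries of $b$ and $\hat b$ lie in $[-2,2]$, and $\mathbb EY_3-\mathbb EY_4$ is bounded below by a positive absolute constant. By Young's inequality, $\delta_3\mathbb EU\ge c'\delta_3^2-C'\delta_2^2$ for absolute constants $c',C'>0$.

Choose $B_2$ and then $B_1$ to be sufficiently large absolute constants. The vector
$$\xi=\big(B_1(\sigma(\hat b_1)-Y_1),\ B_1(\sigma(\hat b_2)-Y_2),\ B_2U\big)$$
then satisfies, for an absolute constant $B$,
$$\mathbb E\,\xi^\top\delta\ge\|\delta\|_2^2,\qquad\|\xi\|_2\le B.\tag{8}$$

**The update.** We use an online Newton step (Hazan et al., 2007). Set $H^+=H+XX^\top$. Let $\theta^+$ be the projection of $\theta-(H^+)^{-1}X\xi$ onto $\Theta$ in the $H^+$-norm. Expand the square and use $\operatorname{tr}((H^+)^{-1}XX^\top)\le\log(\det H^+/\det H)$ to obtain
$$\|\theta^+-\theta^*\|_{H^+}^2\le\|\theta-\theta^*\|_H^2+\big(\|\delta\|_2^2-2\xi^\top\delta\big)+B^2\log\frac{\det H^+}{\det H}.$$
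By (8) and Hoeffding's lemma, $\exp\big((\|\delta\|_2^2-2\xi^\top\delta)/(2B^2)\big)$ has conditional mean at most 1. By Ville's inequality, all partial sums of the middle term are at most $2B^2\log T$, with probability at least $1-1/T$.

Also, $\operatorname{tr}H\le2d+4T$, so $\log\det H\le2d\log(1+2T)$. On the same event, at all times,
$$\|\theta-\theta^*\|_H^2\le\varrho^2:=2+2B^2\log T+2dB^2\log(1+2T).$$
Under (7), both $v_{i,t}$ and $v_{i,t}-p_0\alpha_{i,t}$ are then estimated within $p_0\epsilon/2$. This proves the accuracy claim.

Each experiment multiplies $\det H$ by at least $1+(p_0\epsilon/(2\varrho))^2$. The determinant bound therefore limits their number to $O(L^2d^2\epsilon^{-2}\log^2T)$. ∎

### A.6 Proofs of Lemmas 2 and 3

For disjoint $D,D'\subseteq S$, the formula $1/x=\int_0^\infty e^{-sx}ds$ gives
$$\sum_{B\subseteq D}\frac{(-1)^{|B|}}{1+W(B\cup D')}=\int_0^\infty e^{-s(1+W(D'))}\prod_{i\in D}\big(1-e^{-se^{\lambda_i}}\big)\,ds\ \in[c_0,1].\tag{9}$$
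Here $c_0>0$ depends only on $K$, because the integral is positive and continuous in $\lambda\in[-2,2]^{|S|}$.

**Proof of Lemma 2.** (a) Fix $\zeta$. If $\zeta\notin Q^u$, some $u$-coordinate gives the same consideration set at both of its endpoints. The mixed differences of both integrands then vanish.

Suppose $\zeta\in Q^u$. For a fixed consideration set, revenue is smooth in $(p,\lambda)$ on a compact domain. Its mixed difference over the other sides of $Q$ is thus at most $C\operatorname{vol}(Q)$ in absolute value. Summing over the corners of $Q^u$ and averaging over $\zeta$ gives the first bound.

For $\zeta\in Q^u$, the mixed difference over $Q^u$ of the integrand of $f_S^0$, multiplied by $(-1)^{r_u}$, equals the left side of (9). Here $D$ indexes the sides of $Q^u$, and $D'=\mathcal C(u)\setminus D$. Averaging gives the bounds on $\tilde m_Q(a)$.

(b) Move the coordinates outside $A$ from $a$ to $a'$ one at a time. Each move contributes $\pm\partial_{Q\times I}f_S(a'')$, where $a''$ is the intermediate point and $I$ is the interval between the two values of that coordinate. Mixed differences are additive in $I$. Split $I$ into at most $2\ell$ dyadic intervals with lengths in $[\epsilon,\Delta_{r+1}]$. ∎

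**Proof of Lemma 3.** Write $a'=(u',p',\lambda')$. Let $\tilde p$ be $\hat v_t+u'$ clipped to $[0,2]$, let $\tilde\lambda=\hat v_t-\hat\alpha_t\tilde p$, and put $\tilde a=(u',\tilde p,\tilde\lambda)$. Then
$$\|\tilde p-p\|_\infty\le2\Delta,\qquad\|\tilde a-a'\|_\infty\le4\Delta.$$
Since $a'$ and $\tilde a$ have the same $u$-coordinates,
$$f_S(a')-f_S(\tilde a)=\mathbb E\,h(\mathcal C(u'))$$
for a known set function $h$ with $|h|\le C\Delta$.

Möbius inversion writes $h(\mathcal C)$ as a combination of the indicators $\mathbf 1(D\subseteq\mathcal C)$, with coefficients at most $C\Delta$ in absolute value. Compute $W$ using $\tilde\lambda$. The sum
$$\sum_{B\subseteq D}\frac{(-1)^{|B|}}{1+W(B\cap\mathcal C)}$$
vanishes unless $D\subseteq\mathcal C$. In that case it is a known number in $[c_0,1]$, by (9). Hence there are known coefficients $h_B$ with
$$h(\mathcal C)=\sum_{B\subseteq S}\frac{h_B}{1+W(B\cap\mathcal C)},\qquad|h_B|\le C\Delta.$$

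Put $\rho=\Delta/8\le1/2$, and use prices $\tilde p$ as follows.

- With probability $1-\rho$, offer $S$ and output the realized revenue divided by $1-\rho$.
- With probability $\rho$, offer a uniformly random $B\subseteq S$ and output $2^{|S|}h_B\mathbf 1(\text{no sale})/\rho$.

The output is always bounded by $C$. Now suppose the parameter estimates are accurate. Clipping does not change consideration sets, since thresholds lie in $(0,2)$ almost surely. By (2), every offered set has a choice law within $C\epsilon$ of the one given by $(u',\tilde\lambda)$. Thus $\mathbb EZ$ is within $C\epsilon$ of
$$f_S(\tilde a)+\mathbb E\,h(\mathcal C(u'))=f_S(a').$$
The expected revenue is at least $R_t(S,\tilde p)-2\rho\ge R_t(S,p)-C\Delta$.

For $f_S^0$, define $h$ from its integrand and use the no-sale indicator in place of revenue in the first branch. ∎
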